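# On the gap between the local and the global maxima of a sum of Rayleigh quotients

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f(\mathbf x)=\frac{\mathbf x^\top B\mathbf x}{\mathbf x^\top W\mathbf x}+\mathbf x^\top D\mathbf x$ on the unit sphere, where $B,D$ are symmetric and $W$ is positive definite with condition number $\kappa>1$. We ask how far a local maximum $f(\bar{\mathbf x})$ can lie below the global maximum $f^*$. Let $L$ and $U$ be the sums of the minima and of the maxima of the two terms. We prove that $f^*-L\le\kappa(f(\bar{\mathbf x})-L)$ and, if $\kappa<9$, that $U-f(\bar{\mathbf x})\le\big(\frac{1+\sqrt\kappa}{3-\sqrt\kappa}\big)^2(U-f^*)$. Both constants are best possible for every such $W$, and for $\kappa\ge9$ the second inequality holds with no finite constant. At points that pass the dominant eigenvector test of L.-H. Zhang, the best second constant is $\kappa$, for all $\kappa$. These results follow from bounds for all critical points of a sum of any number of nonnegative quotients. For such sums, with $\kappa$ the largest relative condition number of two denominators, the threshold is still $9$, and the sharp factor for local maximizers is still $\kappa$ provided that $\kappa\ge11$.

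**Keywords** Generalized Rayleigh quotient · local maximizer · nonlinear eigenvalue problem · condition number · total least squares

**Mathematics Subject Classification** 90C26 · 90C32 · 15A42 · 65F15

## 1 Introduction

Let $B,D,W\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite. The problem
$$\max_{\|\mathbf x\|_2=1}f(\mathbf x):=\frac{\mathbf x^\top B\mathbf x}{\mathbf x^\top W\mathbf x}+\mathbf x^\top D\mathbf x\tag{1.1}$$
was studied by Zhang [11] in connection with sparse Fisher discriminant analysis. Neither term has a local non-global maximizer, but their sum can. Zhang introduced the matrix
$$E(\mathbf x)=B-\frac{\mathbf x^\top B\mathbf x}{\mathbf x^\top W\mathbf x}W+(\mathbf x^\top W\mathbf x)D$$
and proved that a local maximizer $\bar{\mathbf x}$ is an eigenvector of $E(\bar{\mathbf x})$ for one of its two largest eigenvalues. For a global maximizer, the eigenvalue is the largest one. We say that a critical point with the latter property *passes the eigenvalue test*. From a local maximizer that fails the test, Zhang constructs a better starting point.

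These results locate a local maximizer in a spectrum, but they do not say how good it is. We therefore ask: *how much can be lost by stopping at a local maximizer, and how much of this loss does the eigenvalue test rule out?*

A constant can be absorbed into $D$, so values must be measured from a reference level. Optimizing the two terms separately provides two such levels,
$$L=\lambda_n(W^{-1}B)+\lambda_n(D),\qquad U=\lambda_1(W^{-1}B)+\lambda_1(D).$$
The optimal value $f^*$ lies in $[L,U]$, and it equals $U$ exactly when the two terms have a common maximizer. Even then, the sum may have a poor local maximum.

*Example 1.1* Let $\mathbf a=[2,1]^\top$, $B=-4\mathbf a\mathbf a^\top$, $D=-\mathbf a\mathbf a^\top$ and $W=\mathrm{diag}\{16,1\}$. Both terms attain their maximum $0$ in the direction $[1,-2]^\top$. In the direction $[1+s,\,2-2s]^\top$, the value of $f$ is
$$-\frac{16}{5+6s+5s^2}-\frac{16}{5-6s+5s^2}=-\frac{32}{5}\Big(1+\frac{11}{25}s^2\Big)+O(s^4).$$
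Thus $s=0$ gives a strict local maximizer that is not global.

The answer to our question depends only on the condition number $\kappa$ of $W$, which we assume exceeds $1$. The following table gives the best constants in
$$f^*-L\le C_L\,(f(\bar{\mathbf x})-L),\qquad U-f(\bar{\mathbf x})\le C_U\,(U-f^*).\tag{1.2}$$

| $\bar{\mathbf x}$ | $C_L$ | $C_U$ |
|---|---|---|
| local maximizer, $\kappa<9$ | $\kappa$ | $\big(\frac{1+\sqrt\kappa}{3-\sqrt\kappa}\big)^2$ |
| local maximizer, $\kappa\ge9$ | $\kappa$ | no finite constant |
| critical point passing the test | $\kappa$ | $\kappa$ |

Measured from $L$, the test does not improve the worst case. Measured from $U$, it always does, and for $\kappa\ge9$ it turns an unbounded ratio into a bounded one. The behavior in Example 1.1 is impossible when $\kappa<9$ and occurs for every $W$ with $\kappa>9$. The last row is elementary. The main work is in the first two rows, which we derive from bounds for all critical points of a sum of any number of nonnegative quotients.

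Later work on (1.1) includes a self-consistent-field iteration [12], an extension to the Stiefel manifold [13], global algorithms [5, 9, 10] and a homotopy method [2]. Local non-global solutions of a related problem with two quadratic constraints are characterized in [7]. To our knowledge, bounds of the form (1.2) have not been given before. The closest analogue that we know is the sharp restricted isometry threshold for spurious local minima in rank-one matrix recovery [14]. As in that paper, we fix two points and use the fact that the optimality conditions are then linear in the data. Our bounds for saddle points are in the spirit of Ostrowski's quantitative law of inertia [6].

Section 2 introduces sums of several quotients through a fitting problem. Section 3 proves the bounds and their sharpness, and section 4 treats inexact critical points. In section 5 we assume only pairwise bounds on the denominators. Section 6 records what remains open.

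**Notation.** We write $\mathbb S_n$ and $\mathbb S_n^{++}$ for the symmetric and the symmetric positive definite matrices of order $n\ge2$. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. For $V,W\in\mathbb S_n^{++}$, let $\mathrm{cond}(V,W)=\lambda_1(V^{-1}W)/\lambda_n(V^{-1}W)$. This number is unchanged by positive scaling of either matrix, and it does not increase when both forms are restricted to a subspace. For $\rho\ge1$, we put
$$\tau(\rho)=\frac{\rho-1}{\rho+1},\qquad \gamma(\rho)=\max\{0,\,1-2\tau(\rho)\}^2=\max\Big\{0,\frac{3-\rho}{1+\rho}\Big\}^2.$$

## 2 An application: fitting with unequal error covariances

Suppose that $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$ are noisy observations of points on a hyperplane $\mathbf x^\perp$, with error covariances $W_i\in\mathbb S_n^{++}$. The squared Mahalanobis distance from $\mathbf a_i$ to the hyperplane is $(\mathbf a_i^\top\mathbf x)^2/\mathbf x^\top W_i\mathbf x$. Weighted total least squares minimizes the sum of these quantities (see, e.g., [1, 2]). The objective has the form
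$$f(\mathbf x)=\sum_{i=1}^m\frac{b_i(\mathbf x)}{w_i(\mathbf x)},\qquad b_i(\mathbf x)=\mathbf x^\top B_i\mathbf x,\quad w_i(\mathbf x)=\mathbf x^\top W_i\mathbf x,\quad B_i\succeq0,\quad W_i\succ0.\tag{2.1}$$

Problem (1.1) leads to this form in two ways, both with $W_1=W$ and $W_2=I_n$:

- The function $f-L$ has the numerator matrices $B-\lambda_n(W^{-1}B)W$ and $D-\lambda_n(D)I_n$.
- The function $U-f$ has the numerator matrices $\lambda_1(W^{-1}B)W-B$ and $\lambda_1(D)I_n-D$.

The two inequalities in (1.2) thus concern the local maximizers and the local minimizers of (2.1), respectively.

From now on $f$ denotes (2.1), viewed as a homogeneous function on $\mathbb R^n\setminus\{\mathbf 0\}$, unless we refer to (1.1). We set
$$\kappa=\max_{i,l}\mathrm{cond}(W_i,W_l)$$
and assume $\kappa>1$, since otherwise $f$ is a single quotient. We also let $\rho>1$ be any number for which there is an $M\in\mathbb S_n^{++}$ with
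$$\mathrm{cond}(M,W_i)\le\rho,\qquad i=1,\dots,m.\tag{2.2}$$
For $m=2$ we can take $\rho=\sqrt\kappa$: diagonalize $W_1$ and $W_2$ by a congruence, and let $M$ be the entrywise geometric mean of the two diagonal matrices.

## 3 Bounds for the critical values

Define
$$\widehat B(\mathbf x)=\sum_i\frac{B_i}{w_i(\mathbf x)},\qquad \widehat W(\mathbf x)=\sum_i\frac{b_i(\mathbf x)}{w_i(\mathbf x)^2}W_i.$$
We omit the argument when it is clear. Then $\nabla f(\mathbf x)=2(\widehat B-\widehat W)\mathbf x$, and homogeneity gives $\nabla^2f(\mathbf x)\mathbf x=-\nabla f(\mathbf x)$. A critical point is therefore a null vector of both $\widehat B-\widehat W$ and $\nabla^2f(\mathbf x)$. A local maximizer has $\lambda_1(\nabla^2f(\mathbf x))=0$, and a local minimizer has $\lambda_n(\nabla^2f(\mathbf x))=0$.

For fixed $\mathbf x$, we write
$$f(\mathbf x+s\mathbf z)=f(\mathbf x)+sf_1(\mathbf z)+s^2f_2(\mathbf z)+O(s^3),$$
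so that $f_2(\mathbf z)=\frac12\mathbf z^\top\nabla^2f(\mathbf x)\mathbf z$. Multiplying a pair $(B_i,W_i)$ by a positive number changes none of $f,\widehat B,\widehat W,\kappa,\rho$. We may thus normalize $w_i(\mathbf x)=1$ for all $i$, in which case expanding each quotient gives
$$f_2(\mathbf z)=\sum_i b_i\big(\mathbf z-2(\mathbf x^\top W_i\mathbf z)\mathbf x\big)-\mathbf z^\top\widehat W\mathbf z.\tag{3.1}$$

We compare the critical values with the Courant–Fischer values
$$\mu_j=\max_{\dim S=j}\ \min_{\mathbf 0\ne\mathbf z\in S}f(\mathbf z),\qquad j=1,\dots,n,$$
where $S$ ranges over linear subspaces. In particular, $\mu_1=\max f$ and $\mu_n=\min f$.

If $A\in\mathbb S_n$ has $\lambda_j(A)=0$, then $A$ is positive semidefinite on a subspace of dimension $j$. It is also negative semidefinite on a subspace of dimension $n-j+1$, which meets every subspace of dimension $j$ nontrivially. Consequently,
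$$\begin{aligned}&f(\mathbf z)\le a\ \text{ whenever }\ \mathbf z^\top A\mathbf z\le0&&\Longrightarrow\quad\mu_j\le a,\\&f(\mathbf z)\ge a\ \text{ whenever }\ \mathbf z^\top A\mathbf z\ge0&&\Longrightarrow\quad\mu_j\ge a.\end{aligned}\tag{3.2}$$

### 3.1 Bounds from the eigenvalue test

The following comparison plays the role of [11, Lemma 3.1].

**Lemma 3.1** *For nonzero $\mathbf x,\mathbf z$ and $\theta\ge0$,*
$$\begin{aligned}\mathbf z^\top\widehat B(\mathbf x)\mathbf z\le\theta\,\mathbf z^\top\widehat W(\mathbf x)\mathbf z\quad&\Longrightarrow\quad f(\mathbf z)\le\theta\kappa f(\mathbf x),\\ \mathbf z^\top\widehat B(\mathbf x)\mathbf z\ge\theta\,\mathbf z^\top\widehat W(\mathbf x)\mathbf z\quad&\Longrightarrow\quad f(\mathbf z)\ge\theta\kappa^{-1}f(\mathbf x).\end{aligned}$$

*Proof* Normalize $w_i(\mathbf x)=1$, and let $s_-$ and $s_+$ be the smallest and the largest of the numbers $w_i(\mathbf z)$. Both $w_i(\mathbf z)/w_l(\mathbf z)$ and $1$ are values of $w_i/w_l$, so $s_+\le\kappa s_-$. As all $b_i$ are nonnegative,
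$$s_-f(\mathbf z)\le\mathbf z^\top\widehat B\mathbf z\le s_+f(\mathbf z),\qquad s_-f(\mathbf x)\le\mathbf z^\top\widehat W\mathbf z\le s_+f(\mathbf x).$$
Both implications follow. ∎

Taking $\theta=1$ and applying (3.2), we obtain our first bound.

**Theorem 3.1** *Let $\mathbf x$ be a critical point of (2.1) with $\lambda_j(\widehat B(\mathbf x)-\widehat W(\mathbf x))=0$. Then*
$$\kappa^{-1}f(\mathbf x)\le\mu_j\le\kappa f(\mathbf x).$$

### 3.2 Bounds from the second-order condition

A local maximizer may fail the eigenvalue test, so Theorem 3.1 need not compare it with $\mu_1$. We shall instead bound each quotient at $\mathbf z$ by a linear combination of its first three Taylor coefficients at $\mathbf x$. The multipliers must be the same for all the quotients, so that the inequalities can be added.

Fix linearly independent vectors $\mathbf x,\mathbf z$. Up to a positive factor, the Gram matrix of $W\in\mathbb S_n^{++}$ on these vectors is
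$$G=\begin{pmatrix}1-\eta&\zeta\\ \zeta&1+\eta\end{pmatrix},\qquad\zeta^2+\eta^2<1.\tag{3.3}$$
We call $(\zeta,\eta)$ the *coordinates* of $W$. They are the usual coordinates of a positive definite binary form in the Klein model of the hyperbolic plane.

**Lemma 3.2** *Let $g=b/w$ be a single quotient as in (2.1), whose denominator has the coordinates $(\zeta,\eta)$. Write $g(\mathbf x+s\mathbf z)=g(\mathbf x)+g_1s+g_2s^2+O(s^3)$. Let $0<|t|<1$ and $k\in\mathbb R$ satisfy*
$$(1+t)^2(\zeta-k+kt\eta)^2+\eta^2\le t^2,\tag{3.4}$$
*and put $c=(1-t)/(1+t)$. Then*
$$\Phi:=g(\mathbf z)-c^2g(\mathbf x)-2(1-t)k\,g_1-c\,g_2$$
*is nonnegative if $t>0$ and nonpositive if $t<0$.*

*Proof* The ellipse (3.4) is the closure of its interior, so by continuity we may assume that the inequality is strict. We work on the plane spanned by $\mathbf x,\mathbf z$ and scale $w$ to have the Gram matrix (3.3). Since $\Phi$ is linear in $b$, it suffices to treat a square, $b(s_1\mathbf x+s_2\mathbf z)=(\alpha s_1+\beta s_2)^2$.

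Put $p=1-\eta$, $q=1+\eta$ and $v=(1+t)k$, so that $2(1-t)k=2cv$. Then
$$g(\mathbf x)=\frac{\alpha^2}{p},\qquad g(\mathbf z)=\frac{\beta^2}{q},\qquad g_1=\frac{2\alpha(p\beta-\zeta\alpha)}{p^2},\qquad g_2=\frac{\beta^2-q\,g(\mathbf x)-2\zeta g_1}{p}.$$
Substitution gives
$$\Phi=\frac{p-cq}{pq}\,\beta^2+\frac{4c(\zeta-vp)}{p^2}\,\alpha\beta+\frac{c\,[\,p(q-cp)-4\zeta(\zeta-vp)\,]}{p^3}\,\alpha^2.$$
The determinant of this quadratic form in $(\alpha,\beta)$ is
$$\frac{c}{p^3q}\Big[(p-cq)(q-cp)-4(\zeta-vp)(\zeta-cvq)\Big].$$
We have $p-cq=2(t-\eta)/(1+t)$ and $q-cp=2(t+\eta)/(1+t)$. Moreover,
$$4(\zeta-vp)(\zeta-cvq)\le\big(2\zeta-v(p+cq)\big)^2=4(\zeta-k+kt\eta)^2.$$
The strict form of (3.4) therefore makes the determinant positive, so $\Phi$ is definite. Its coefficient of $\beta^2$ has the sign of $t-\eta$, which is the sign of $t$ because $|\eta|<|t|$. ∎

The next lemma provides one choice of $k$ and $t$ for all the denominators allowed by (2.2).

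**Lemma 3.3** *Let $M\in\mathbb S_n^{++}$, $\rho>1$ and $\tau=\tau(\rho)$. Let $\mathbf x,\mathbf z$ be linearly independent with $\mathbf x^\top M\mathbf x=\mathbf z^\top M\mathbf z=1$, and put*
$$\chi=\mathbf x^\top M\mathbf z,\qquad k=\frac{(1-\tau^2)\chi}{1-\tau^2\chi^2}.$$
*If $\mathrm{cond}(M,W)\le\rho$, then the coordinates of $W$ satisfy (3.4) with $t=-\tau$. If in addition $\rho<3$, they also satisfy it with $t=\tau/(1-\tau)$.*

*Proof* Let $G_M$ be the Gram matrix of $M$ on $\mathbf x,\mathbf z$. The matrix $G_M^{-1}G$ has trace $2(1-\chi\zeta)/(1-\chi^2)$ and determinant $(1-\zeta^2-\eta^2)/(1-\chi^2)$. The ratio of its eigenvalues is at most $\rho$, which is equivalent to $(1-\tau^2)\,\mathrm{tr}^2\le4\det$. Hence
$$(1-\tau^2)(1-\chi\zeta)^2\le(1-\chi^2)(1-\zeta^2-\eta^2).$$
Define $\nu\in(0,1]$ by $\nu^2=(1-\chi^2)/(1-\tau^2\chi^2)$. Completing the square in $\zeta$ turns the last inequality into
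$$\zeta-k=\tau\nu^2X,\qquad\eta=\tau\nu Y,\qquad X^2+Y^2\le1.\tag{3.5}$$
We also have
$$k^2=(1-\nu^2)\,\frac{1-\tau^2}{1-\tau^2\chi^2}\le1-\nu^2.$$
By (3.5), condition (3.4) holds if the matrix
$$N=\begin{pmatrix}a&e\\0&d\end{pmatrix}:=\frac{\tau}{|t|}\begin{pmatrix}(1+t)\nu^2&(1+t)kt\nu\\0&\nu\end{pmatrix}$$
has spectral norm at most one. Inspection of $I-N^\top N$ shows that this is the case when $|a|,|d|\le1$ and $e^2\le(1-a^2)(1-d^2)$.

For $t=-\tau$, we have $a=(1-\tau)\nu^2$ and $d=\nu$. Thus $1-a^2\ge\tau$, and
$$e^2\le\tau^2k^2\le\tau(1-\nu^2)\le(1-a^2)(1-d^2).$$

For $\rho<3$ and $t=\tau/(1-\tau)$, we have $\tau<\frac12$, so $0<t<1$ and $t^2\le4\tau^2\le2\tau$. Now $a=\nu^2$, $e=kt\nu$ and $d=(1-\tau)\nu$. Thus $1-a^2\ge2\nu^2(1-\nu^2)$ and $1-d^2\ge\tau$, and
$$e^2\le2\tau\nu^2(1-\nu^2)\le(1-a^2)(1-d^2).\qquad∎$$

**Theorem 3.2** *Suppose that (2.2) holds. Let $\mathbf x$ be a critical point of (2.1) with $\lambda_j(\nabla^2f(\mathbf x))=0$. Then*
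$$\gamma(\rho)f(\mathbf x)\le\mu_j\le\rho^2f(\mathbf x).$$
*In particular, $\max f\le\rho^2f(\mathbf x)$ at every local maximizer, and $\min f\ge\gamma(\rho)f(\mathbf x)$ at every local minimizer.*

*Proof* Let $\mathbf z$ be linearly independent of $\mathbf x$, and normalize both vectors with respect to $M$. The numbers $k$ and $t$ in Lemma 3.3 do not depend on $i$. Adding the inequalities of Lemma 3.2 gives
$$\mathrm{sgn}(t)\,\big[f(\mathbf z)-c^2f(\mathbf x)-2(1-t)kf_1(\mathbf z)-cf_2(\mathbf z)\big]\ge0.\tag{3.6}$$
This holds whether or not $\mathbf x$ is critical. At a critical point, $f_1=0$.

For $t=-\tau$ we have $c=\rho$, so $f(\mathbf z)\le\rho^2f(\mathbf x)$ whenever $f_2(\mathbf z)\le0$. For $\rho<3$ and $t=\tau/(1-\tau)$ we have $c=1-2\tau$, so $f(\mathbf z)\ge\gamma(\rho)f(\mathbf x)$ whenever $f_2(\mathbf z)\ge0$. The latter inequality is trivial for $\rho\ge3$, and both are trivial when $\mathbf z$ is a multiple of $\mathbf x$. Now apply (3.2) with $A=\nabla^2f(\mathbf x)$. ∎

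For a single quotient, the inertia of the Hessian at a critical point determines the critical value. Theorem 3.2 shows that for $\rho<3$ this remains true up to the factor $\rho^2/\gamma(\rho)$, whatever the dimension and the number of terms.

### 3.3 Sharpness of the bounds

We begin with two examples in which $n=m=2$. In both, $f$ is even in the second coordinate, so $\mathbf x=\mathbf e_1$ is a critical point. The values of $f_2$ come from (3.1).

*Example 3.1* Let $W_1=\mathrm{diag}\{1,\kappa\}$ and $W_2=I_2$. For diagonal numerators, $\nabla^2f(\mathbf e_1)=2(\widehat B-\widehat W)$.

(a) Take $B_1=\mathrm{diag}\{1,0\}$ and $B_2=\mathrm{diag}\{0,u\}$ with $0<u<\kappa$. Then $f_2(\mathbf e_2)=u-\kappa<0$, so $\mathbf e_1$ is a strict local maximizer. The ratio $f(\mathbf e_2)/f(\mathbf e_1)=u$ can be arbitrarily close to $\kappa$.

(b) Take $B_1=\mathrm{diag}\{0,u\}$ and $B_2=\mathrm{diag}\{1,0\}$ with $u>1$. Then $f_2(\mathbf e_2)=u-1>0$, so $\mathbf e_1$ is a strict local minimizer. The ratio $f(\mathbf e_2)/f(\mathbf e_1)=u/\kappa$ can be arbitrarily close to $1/\kappa$.

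*Example 3.2* Let $\tau=\tau(\sqrt\kappa)$ and
$$f(\mathbf x)=\frac{(x_1+ux_2)^2}{x_1^2+2\tau x_1x_2+x_2^2}+\frac{(x_1-ux_2)^2}{x_1^2-2\tau x_1x_2+x_2^2}.$$
The relative condition number of the denominators is $(1+\tau)^2/(1-\tau)^2=\kappa$. We have
$$f(\mathbf e_1)=2,\qquad f(\mathbf e_2)=2u^2,\qquad f_2(\mathbf e_2)=2\big[(u-2\tau)^2-1\big].$$
Thus $\mathbf e_1$ is a strict local minimizer for every $u<2\tau-1$. If $\kappa\le9$, then $f(\mathbf e_2)/f(\mathbf e_1)$ tends to $\gamma(\sqrt\kappa)$ as $u\uparrow2\tau-1$. If $\kappa>9$, we can take $u=0$, and both quotients vanish at $\mathbf e_2$.

For $u=0$ and $x_1=1$, this function is a sum of two equal Lorentzian peaks. The value $\tau=\frac12$ is where a dip first appears between them, which is the classical resolution criterion of Sparrow [8].

**Theorem 3.3** *Let $m=2$, fix any $W_1,W_2\in\mathbb S_n^{++}$ with $\kappa>1$, and take $\rho=\sqrt\kappa$. As $B_1,B_2\succeq0$ vary, the upper constants in Theorems 3.1 and 3.2 are best possible for each $j\le n-1$, and the lower constants are best possible for each $j\ge2$. This remains true for critical points that are nondegenerate on the sphere.*

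*Proof* Choose a basis that diagonalizes $W_1$ and $W_2$, with the first two vectors belonging to the extreme generalized eigenvalues. Any two pairs of positive definite binary forms with the same relative condition number agree up to a congruence and positive scalings. We can therefore place either example on the plane of these two vectors. Call the corresponding basis of the plane $\mathbf e_1,\mathbf e_2$.

Let $K$ exceed all values of both quotients on the plane. Extend the numerators block diagonally, with $B_i=KW_i$ on $J$ of the remaining basis vectors and $B_i=0$ on the others. Here $0\le J\le n-2$. The point $\mathbf e_1$ remains critical. By (3.1) and $f(\mathbf e_1)>0$, each of $\nabla^2f(\mathbf e_1)$ and $\widehat B-\widehat W$ gains $J$ positive and $n-2-J$ negative eigenvalues.

With Example 3.1(a), the zero eigenvalue of both matrices is in position $j=J+1$. Consider the $j$-dimensional span of $\mathbf e_2$ and the $J$ selected vectors. On it, each quotient is a weighted mean of $K$ and its value at $\mathbf e_2$. Hence $\mu_j\ge f(\mathbf e_2)$.

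For the lower constants, use Example 3.1(b) for Theorem 3.1 and Example 3.2 for Theorem 3.2. The zero eigenvalue of the relevant matrix is in position $j=J+2$. The span of $\mathbf e_2$ and the unselected vectors has dimension $n-j+1$, and $f\le f(\mathbf e_2)$ on it. Hence $\mu_j\le f(\mathbf e_2)$. The ratios computed in the examples complete the proof. ∎

We can now answer the question posed in the introduction.

**Theorem 3.4** *Consider (1.1) with $B,D\in\mathbb S_n$ and with $W\in\mathbb S_n^{++}$ of condition number $\kappa>1$.*

*(i) Every local maximizer $\bar{\mathbf x}$ satisfies*
$$f^*-L\le\kappa(f(\bar{\mathbf x})-L),\qquad U-f^*\ge\gamma(\sqrt\kappa)\,(U-f(\bar{\mathbf x})).$$

*(ii) Every critical point $\bar{\mathbf x}$ that passes the eigenvalue test satisfies*
$$f^*-L\le\kappa(f(\bar{\mathbf x})-L),\qquad U-f^*\ge\frac{U-f(\bar{\mathbf x})}{\kappa},\qquad f^*-f(\bar{\mathbf x})\le\frac{\kappa-1}{\kappa+1}(U-L).$$

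*(iii) For each fixed $W$, none of these constants can be improved, even for strict local maximizers.*

*(iv) If $\kappa<9$ and the two terms have a common maximizer, then every local maximizer is global. For each $W$ with $\kappa>9$, there are $B,D$ for which this conclusion fails although the terms have a common maximizer.*

*Proof* For (i), apply Theorem 3.2 with $\rho=\sqrt\kappa$, first to $f-L$ with $j=1$ and then to $U-f$ with $j=n$.

For (ii), let $\mathbf x$ be a unit vector. The matrix $\widehat B-\widehat W$ of $f-L$ is
$$\frac{E(\mathbf x)}{\mathbf x^\top W\mathbf x}-(\mathbf x^\top D\mathbf x)I_n,$$
and that of $U-f$ is its negative. At a critical point, the test says that the displayed matrix is negative semidefinite. Theorem 3.1 now gives the first two inequalities. With $\Delta=f^*-f(\bar{\mathbf x})$, they read
$$\Delta\le(\kappa-1)(f(\bar{\mathbf x})-L),\qquad\Delta\le(\kappa-1)(U-f^*).$$
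Adding them gives $2\Delta\le(\kappa-1)(U-L-\Delta)$, which is the third inequality.

For (iii), use the construction in Theorem 3.3 with $W_1=W$ and $W_2=I_n$. Example 3.1(a) with $J=0$ has $L=0$, $U=1+u$, $f(\bar{\mathbf x})=1$ and $f^*\ge u$, and $\bar{\mathbf x}$ passes the test. Letting $u\uparrow\kappa$ shows that the bounds on $f^*-L$ and on $\Delta$ are sharp. For the bounds on $U-f^*$, take the negatives of the functions built from Examples 3.1(b) and 3.2 with $J=n-2$. Their numerator matrices are singular, so $U=0$.

In (iv), a common maximizer means that $f^*=U$, and $\gamma(\sqrt\kappa)>0$ for $\kappa<9$. The first claim thus follows from (i). For the second, use the last construction with $u=0$ in Example 3.2. ∎

## 4 Perturbation analysis

An iterative method satisfies the optimality conditions only approximately. Since (3.6) holds at every point, the residuals enter the bounds linearly, with constants that depend on $\rho$ alone. The substitution $\mathbf x\mapsto M^{1/2}\mathbf x$ reduces (2.2) to the case $M=I_n$.

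**Theorem 4.1** *Suppose that (2.2) holds with $M=I_n$. Let $\|\mathbf x\|_2=1$, $\|\nabla f(\mathbf x)\|_2\le\varepsilon_1$ and $\varepsilon_2\ge0$.*

*(i) If $\mathbf h^\top\nabla^2f(\mathbf x)\mathbf h\le\varepsilon_2$ for all unit vectors $\mathbf h\perp\mathbf x$, then*
$$\max f\le\rho^2f(\mathbf x)+\tfrac\rho2(\varepsilon_1+\varepsilon_2).$$

*(ii) If $\rho<3$ and $\mathbf h^\top\nabla^2f(\mathbf x)\mathbf h\ge-\varepsilon_2$ for all such $\mathbf h$, then with $c=\frac{3-\rho}{1+\rho}$,*
$$\min f\ge c^2f(\mathbf x)-\tfrac c2(3\varepsilon_1+\varepsilon_2).$$

*Proof* Write a unit vector $\mathbf z\ne\pm\mathbf x$ as $\chi\mathbf x+\sigma\mathbf h$, where $\mathbf h\perp\mathbf x$ is a unit vector and $\chi^2+\sigma^2=1$. By homogeneity, $f(\mathbf x+s\mathbf z)=f\big(\mathbf x+\frac{s\sigma}{1+s\chi}\mathbf h\big)$. In Lemma 3.3 we have $k=\vartheta\chi$ with $0<\vartheta\le1$. Using $1-t=c(1+t)$, we find
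$$2(1-t)kf_1(\mathbf z)+cf_2(\mathbf z)=c\sigma\chi\,\big[2(1+t)\vartheta-1\big]\,\mathbf h^\top\nabla f(\mathbf x)+\tfrac c2\sigma^2\,\mathbf h^\top\nabla^2f(\mathbf x)\mathbf h.$$
Here $|\sigma\chi|\le\frac12$. The bracket has modulus at most $1$ for $t<0$ and at most $3$ for $t>0$. Substitution in (3.6) proves both claims. ∎

## 5 Sums with pairwise bounds on the denominators

For $m\ge3$, condition (2.2) need not hold with $\rho=\sqrt\kappa$. We show that the threshold $\kappa=9$ nevertheless persists. The idea is to pass from pairs of denominators to the whole family by a Helly argument. A similar reduction to pairs is known for the unimodality of mixtures [4].

At a critical point with $f(\mathbf x)>0$, the vector $\mathbf x$ is an eigenvector of the definite pencil $(\widehat B,\widehat W)$ with eigenvalue $1$. The eigenvalue test asks that $1$ be the largest eigenvalue. The next theorem bounds the amount by which a local maximizer can fail it.

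**Theorem 5.1** *Let $\tau=\tau(\sqrt\kappa)$, and let $\mathbf x$ be a critical point of (2.1) with $f(\mathbf x)>0$. Then*
$$\begin{aligned}f_2(\mathbf z)\le0\quad&\Longrightarrow\quad\mathbf z^\top\widehat B\mathbf z\le(1+2\tau)^2\,\mathbf z^\top\widehat W\mathbf z,\\ f_2(\mathbf z)\ge0\quad&\Longrightarrow\quad\mathbf z^\top\widehat B\mathbf z\ge\gamma(\sqrt\kappa)\,\mathbf z^\top\widehat W\mathbf z.\end{aligned}$$
*Both constants are best possible. In particular, if $\mathbf x$ is a local maximizer, then $\widehat B\preceq9\widehat W$, and $9$ is the best constant that is independent of $\kappa$.*

*Proof* Normalize $w_i(\mathbf x)=1$ and put $r_i=b_i(\mathbf x)$. Write $\mathbf z=\alpha\mathbf x+\mathbf h$ with $\mathbf x^\top\widehat W\mathbf h=0$. Since $\widehat B\mathbf x=\widehat W\mathbf x$ and $\nabla^2f(\mathbf x)\mathbf x=\mathbf 0$,
$$f_2(\mathbf z)=f_2(\mathbf h),\qquad\mathbf z^\top\widehat B\mathbf z=\alpha^2f(\mathbf x)+\mathbf h^\top\widehat B\mathbf h,\qquad\mathbf z^\top\widehat W\mathbf z=\alpha^2f(\mathbf x)+\mathbf h^\top\widehat W\mathbf h.$$
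It therefore suffices to treat $\mathbf z=\mathbf h\ne\mathbf 0$. Put $d_i=\mathbf x^\top W_i\mathbf h$, so that $\sum_ir_id_i=0$, and consider the intervals
$$\mathcal I_i=\{a\in\mathbb R:\ (1-\tau^2)(d_i-a)^2\le\tau^2(w_i(\mathbf h)-d_i^2)\}.$$
Equivalently, $a\in\mathcal I_i$ means that $\mathbf y=\mathbf h-a\mathbf x$ satisfies
$$(\mathbf x^\top W_i\mathbf y)^2\le\tau^2w_i(\mathbf x)w_i(\mathbf y).\tag{5.1}$$

Given $i$ and $l$, choose $M$ with $\mathrm{cond}(M,W_i)\le\sqrt\kappa$ and $\mathrm{cond}(M,W_l)\le\sqrt\kappa$. Then choose $a$ so that $\mathbf x^\top M\mathbf y=0$. For both indices, (5.1) is now Wielandt's inequality [3], which also follows from (3.5) with $\chi=0$. The intervals thus meet in pairs, and so they have a common point $a$. It follows that
$$(1-\tau^2)\sum_ir_id_i^2\le(1-\tau^2)\sum_ir_i(d_i-a)^2\le\tau^2\sum_ir_i\big(w_i(\mathbf h)-d_i^2\big).$$
Hence $\sum_ir_id_i^2\le\tau^2\,\mathbf h^\top\widehat W\mathbf h$. The triangle inequality for the seminorm $(\mathbf y_i)_i\mapsto(\sum_ib_i(\mathbf y_i))^{1/2}$ gives
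$$\Big|\Big(\sum_ib_i(\mathbf h-2d_i\mathbf x)\Big)^{1/2}-(\mathbf h^\top\widehat B\mathbf h)^{1/2}\Big|\le2\Big(\sum_ir_id_i^2\Big)^{1/2}\le2\tau\,(\mathbf h^\top\widehat W\mathbf h)^{1/2}.$$
Together with (3.1), this proves both implications.

In Example 3.2 we have $\widehat B=2\,\mathrm{diag}\{1,u^2\}$ and $\widehat W=2I_2$. The choices of $u$ made there show that the lower constant is sharp. The point $\mathbf e_1$ is a strict local maximizer when $|u-2\tau|<1$, and letting $u\uparrow1+2\tau$ shows that the upper constant is sharp. Finally, $\tau\uparrow1$ as $\kappa\to\infty$. ∎

**Theorem 5.2** *Let $m\ge2$ and $\tau=\tau(\sqrt\kappa)$. Let $\mathbf x$ be a critical point of (2.1) with $\lambda_j(\nabla^2f(\mathbf x))=0$. Then*
$$\frac{\gamma(\sqrt\kappa)}{\kappa}f(\mathbf x)\le\mu_j\le(1+2\tau)^2\kappa f(\mathbf x).\tag{5.2}$$
*If $\kappa\ge11$, the upper bound improves to $\mu_j\le\kappa f(\mathbf x)$, and this constant is best possible for $j\le n-1$.*

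*Proof* If $f(\mathbf x)=0$, then $B_i\mathbf x=\mathbf 0$ for all $i$. In that case (3.1) gives $\nabla^2f(\mathbf x)=2(\widehat B-\widehat W)$, and Theorem 3.1 applies. If $f(\mathbf x)>0$, then (5.2) follows from Theorem 5.1, Lemma 3.1 and (3.2).

Now let $\kappa\ge11$, and let $\mathbf z$ be linearly independent of $\mathbf x$. Scale $\mathbf z$ so that the largest and the smallest of the ratios $w_i(\mathbf z)/w_i(\mathbf x)$ have product $1$. The coordinates of the denominators then satisfy $\max_i\eta_i=-\min_i\eta_i$. Let $G_i$ be their Gram matrices (3.3).

Fix $i$ and write $(\zeta,\eta)=(\zeta_i,\eta_i)$. For some $l$, the number $-\eta$ lies between $\eta_i$ and $\eta_l$. A convex combination $G'$ of $G_i$ and $G_l$ therefore has coordinates $(\zeta',-\eta)$, and it satisfies $\mathrm{cond}(G_i,G')\le\kappa$. Put $\delta=1-\eta^2-\zeta^2$ and $\delta'=1-\eta^2-\zeta'^2$. Comparing the trace and the determinant of $G_i^{-1}G'$, as in Lemma 3.3, gives
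$$(1+\eta^2-\zeta\zeta')^2-\delta\delta'\le\frac{(\kappa-1)^2}{4\kappa}\,\delta\delta'=\frac{4\tau^2}{(1-\tau^2)^2}\,\delta\delta'.$$
On the other hand, direct expansion shows that
$$(1-\eta^2)\big[(1+\eta^2-\zeta\zeta')^2-\delta\delta'\big]=4\eta^2\delta'+\big[(1-\eta^2)\zeta-(1+\eta^2)\zeta'\big]^2.$$
Hence $\eta^2(1-\tau^2)^2\le\tau^2(1-\eta^2)\delta$, which rearranges to
$$\tau^2\zeta^2\le(\tau^2-\eta^2)\,\frac{1-\tau^2\eta^2}{1-\eta^2}.$$
This forces $|\eta|\le\tau$, and the last fraction is then at most $1+\tau^2$.

The inequality $(1-\tau)^2(1+\tau^2)\le\tau^2$ is equivalent to $8(\kappa+1)\le(\kappa-1)^2$, which holds for $\kappa\ge11$. We conclude that $(1-\tau)^2\zeta^2+\eta^2\le\tau^2$. Thus every denominator satisfies (3.4) with $t=-\tau$ and $k=0$. Adding the inequalities of Lemma 3.2 yields
$$f(\mathbf z)\le\kappa f(\mathbf x)+\sqrt\kappa\,f_2(\mathbf z),$$
and (3.2) gives $\mu_j\le\kappa f(\mathbf x)$. Sharpness follows from Theorem 3.3 on adding terms with $B_i=0$ and $W_i=W_1$. ∎

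For the fitting problem of section 2 with $\kappa<9$, the case $j=n$ of (5.2) says that every local minimizer has a residual at most $\kappa/\gamma(\sqrt\kappa)$ times the optimal one. The factor is independent of the data, the dimension and the number of observations. In particular, if an exact fit exists, every local minimizer is an exact fit. Example 3.2 with $u=0$ shows that this fails for every $\kappa>9$.

When $m\ge3$, the bound $\mu_j\le\kappa f(\mathbf x)$ does require some restriction on $\kappa$.

*Example 5.1* Let
$$f(\mathbf x)=\frac{5.8\,x_1^2}{x_1^2+2x_2^2}+\frac{(x_1+3x_2)^2}{x_1^2+0.4x_1x_2+x_2^2}+\frac{(x_1-3x_2)^2}{x_1^2-0.4x_1x_2+x_2^2}.$$
The last two denominators have relative condition number $9/4$. For the other two pairs it is smaller, because $\mathrm{tr}^2/\det$ of $W_1^{-1}W_l$ equals $75/16$, whereas the ratio $9/4$ corresponds to $169/36$. So $\kappa=9/4$. The point $\mathbf e_1$ is critical by symmetry, and $f_2(\mathbf e_2)=-11.6+2(2.6^2-1)=-0.08$. It is therefore a strict local maximizer, yet $f(\mathbf e_2)/f(\mathbf e_1)=30/13>\kappa$.

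## 6 Concluding remarks and future work

For problem (1.1), we have determined the best constants in (1.2) for every $W$, both for arbitrary local maximizers and for points that pass the eigenvalue test of [11]. The test matters most when the two terms nearly share a maximizer and $\kappa\ge9$, since local optimality alone then gives no bound on $U-f(\bar{\mathbf x})$ proportional to $U-f^*$.

For three or more quotients, our constants are sharp in terms of the parameter $\rho$ of (2.2). In terms of $\kappa$ alone, we have found the exact threshold for local minimizers and, for $\kappa\ge11$, the exact constant for local maximizers. In the remaining cases, Theorems 3.3 and 5.2 determine the best constants only to within a factor of $9$. Their exact values remain open, as does the analogous question for sums of trace ratios on the Stiefel manifold [13].
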